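\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Storage capacity one for extremely diluted symmetric $Q$-Ising neural networks with small gain parameter or graded response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replica-symmetric retrieval boundary of extremely diluted symmetric $Q$-Ising networks is re-entrant. Full replica symmetry breaking has been conjectured to turn it into a horizontal line. For uniformly distributed patterns and one condensed pattern we prove this in three cases: every $Q$ with gain parameter $b<1/3$, $Q=3$ with $b<0.71$, and $Q=\infty$ with any $b$. In these cases the equilibrium storage capacity is exactly $1$ at all positive temperatures below the end point of the line. For all $Q$, $b$ and $T>0$ there is no retrieval solution at loading $\alpha\ge1$. The main step concerns the zero-field Sherrington--Kirkpatrick model with an arbitrary symmetric spin law on $[-1,1]$. In a spin-glass phase whose activity or temperature is at least $1/3$, the support of the Parisi measure accumulates at zero and the susceptibility equals one. For finite $Q\ge3$, a range of larger gain parameters at $T<1/3$ remains open.
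\end{abstract}

\section{Introduction}

Boll\'e, Carlucci and Shim \cite{BCS} worked out the replica-symmetric theory of the extremely diluted symmetric $Q$-Ising network. At zero temperature they found the storage capacity $2/\pi$, for every $Q$, when the gain parameter satisfies $b\le1/\pi$. In their capacity--temperature diagrams the capacity increases with the temperature, along a branch on which replica symmetry is unstable. They pointed to the conjecture, made for $Q=2$ in \cite{WS,CN}, that the true boundary is the horizontal line through the high-temperature end point of this branch, and left it open. The replica-symmetric theory was later extended to finite dilution \cite{TE}.

For $Q=2$ the conjecture amounts to Toulouse's prediction \cite{To} for the ferromagnetic boundary of the Sherrington--Kirkpatrick (SK) model. Dey and Kang \cite{DK} related that prediction to an identity for the susceptibility. Lopatto \cite{Lo} showed that the Parisi measure is supported on an interval containing zero. Pei \cite{Pei} then proved the prediction, and gave a second, computer-assisted proof that the support accumulates at zero.

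Both proofs of accumulation use shape properties inherited from $\tanh$, in particular concavity on the positive half-line. For finite $Q>2$ the input-output relation is a smoothed staircase, and these properties fail. The conclusion can fail as well. For three-state spins with activity fixed at $0.05$, Panchenko \cite[section 2.1]{Pa} found numerically a spin-glass state at a temperature where the susceptibility cannot reach one.

We consider uniformly distributed patterns and $T>0$. Let $\alpha_c$ be the equilibrium capacity for one condensed pattern, and $T_*(b)$ the temperature of the end point. We prove that $\alpha_c\le1$ always, and that $\alpha_c=1$ for all $T<T_*(b)$ in each of the following cases:
\begin{itemize}
\item every $Q$, with $b<1/3$;
\item $Q=3$, with $b<0.71$;
\item $Q=\infty$, with any $b$.
\end{itemize}
These cases contain the range $b\le1/\pi$ and all four capacity--temperature diagrams of \cite{BCS}. For every $Q$ and $b$ we also obtain the part of the line with $T\ge1/3$, and for $Q=\infty$ we find the whole retrieval region.

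The idea of contradicting the optimality conditions at the two ends of a gap in the support is used in \cite{Lo,Pei}. The passage from accumulation at zero to retrieval follows \cite{DK,Pei}. What is new is a one-dimensional inequality which excludes such a gap from the size of the atom at zero alone, whatever the shape of the input-output relation. It yields infinitely many levels of replica symmetry breaking for any symmetric spin law on $[-1,1]$, including that of Ghatak and Sherrington \cite{GS}, in every spin-glass phase with activity or temperature at least $1/3$. We bound the atom by using that the network optimizes its own activity.

Section 2 defines the model and the capacity. Section 3 gives the exact mean-field theory and the marginality theorem. Section 4 proves the upper bound (section 4.1) and then treats arbitrary $Q$ (section 4.2), $Q=3$ (section 4.3) and $Q=\infty$ (section 4.4). Section 5 lists what is left open. The one-dimensional inequality is proved in the appendix.

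\section{The model}

The neurons take values in ${\cal S}_Q=\{-1+2k/(Q-1):0\le k<Q\}$, with ${\cal S}_\infty=[-1,1]$. Let $\nu$ be the uniform probability measure on ${\cal S}_Q$. Its variance $A$ is at least $1/3$. The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le p$, are independent with law $\nu$. The variables $c_{ij}=c_{ji}$ are independent Bernoulli variables with mean $c/N$. The Hamiltonian is
\[
H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j+b\sum_i\sigma_i^2,\qquad
J_{ij}=\frac{c_{ij}}{Ac}\,\xi_i\cdot\xi_j ,
\]
where $\xi_i\cdot\xi_j=\sum_\mu\xi_i^\mu\xi_j^\mu$ and $b\ge0$. The temperature $T=1/\beta$ is positive.

The overlaps with the patterns are $m_\mu(\sigma)=(AN)^{-1}\sum_i\xi_i^\mu\sigma_i$. The free energy $f_s$ with at most $s$ condensed patterns is the limit in probability of
\[
-\frac TN\log\int \mathbf 1\{|m_\mu(\sigma)|\le\delta\text{ for }s<\mu\le p\}\,e^{-\beta H}\,d\nu^{\otimes N}
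\]
as $N\to\infty$, then $\delta\to0$, then $c\to\infty$ with $p/c\to\alpha>0$. The inner limits may be taken as upper or lower limits. The network \emph{retrieves} if $f_1<f_0$. This means that configurations correlated with one given pattern have exponentially more weight than those correlated with none. The storage capacity $\alpha_c(b,T)$ is the supremum of the $\alpha$ for which the network retrieves.

Write $\av{\cdot}_a$ for the single-neuron average with weight $e^{-\beta a\sigma^2}d\nu$. We shall need the condition
\begin{equation}\label{C}
\av{\sigma^2}_{b-\alpha/2}>T .
\end{equation}
The end point $T_*(b)$ is the supremum of the $T$ that satisfy \eqref{C} at $\alpha=1$, or zero if there are none.

\section{Mean-field theory with full replica symmetry breaking}

We measure energies in units of $\sqrt\alpha$. In these \emph{reduced units}, $b$, $T$ and $\beta$ stand for $b/\sqrt\alpha$, $T/\sqrt\alpha$ and $\beta\sqrt\alpha$, and \eqref{C} reads
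\begin{equation}\label{Cred}
\kappa(b-\sqrt\alpha/2)>\sqrt\alpha,\qquad \kappa(a)=\beta\av{\sigma^2}_a .
\end{equation}
Reduced units are used from now on, except in the statements of Theorems \ref{upper}--\ref{infty} and where we refer to \eqref{C} or $T_*$.

\subsection{The free energy}

Let $r\in\mathbb R$, let $\zeta$ be a probability measure on $[0,1]$, and put $\gamma(t)=\beta\zeta([0,t])$ and $\gamma_0=\gamma(0)$. Let $\Phi$ solve the Parisi equation
\begin{equation}\label{pde}
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad
\Phi(1,x)=T\log\int e^{\beta(x\sigma-a_1\sigma^2)}d\nu ,
\end{equation}
with $a_1=b+\beta(1-r)/2$. The solution is even and convex in $x$, and $|\Phi_x|\le1$. Its $x$-derivatives are bounded uniformly in $\zeta$, and $\Phi$ and these derivatives depend continuously on $\zeta$. See \cite{AC1,AC2}, and \cite{Ch} for general spins. For a bounded random field $h$ define
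\[
\PP(\zeta,r,h)=\E\Phi(0,h)-\frac\beta4\int(r^2-q^2)\,d\zeta(q).
\]

We use the Parisi formula in the following form \cite[Proposition 2.1]{CI}. Let $H_N$ be the centred Gaussian process with covariance $(\sigma\cdot\sigma')^2/2N$, and let the $h_i$ be independent copies of $h$. Then, in probability,
\begin{equation}\label{parisi}
\frac TN\log\int \exp\Big[\beta H_N+\beta\sum_i(h_i\sigma_i-b\sigma_i^2)-\frac{\beta^2N}4\Big(\frac{|\sigma|^2}N-r\Big)^2\Big]d\nu^{\otimes N}\longrightarrow\min_\zeta\PP(\zeta,r,h).
\end{equation}
In \cite{CI} the measure may have any compact support in $[0,\infty)$. Condition \eqref{opt} below, applied on a longer interval, shows that $[0,1]$ suffices.

\begin{proposition}\label{free}
For $m\in\mathbb R^s$ put $h=\alpha^{-1/2}\sum_{\mu\le s}m_\mu\xi^\mu$. Then
\[
-\frac{f_s}{\sqrt\alpha}=\max_{m,r}\Psi(m,r),\qquad
\Psi(m,r)=\min_\zeta\PP(\zeta,r,h)-\frac{A|m|^2}{2\sqrt\alpha}.
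\]
\end{proposition}

\begin{proof}
Condition on the patterns. The means of the $J_{ij}$ contribute $\frac12AN\sum_\mu m_\mu(\sigma)^2+O(p)$ to $-H$. Their variances are $(1-c/N)V_{ij}/N$, with $V_{ij}=(\xi_i\cdot\xi_j)^2/A^2c$. Their third absolute moments, averaged over the patterns, are $O(c^{-1/2}N^{-1})$.

The first three derivatives of a log-partition function in one coupling are bounded, whatever set it is restricted to. Hence the free energy concentrates, by the Efron--Stein inequality. Replacing the couplings one at a time by Gaussians with the same mean and variance changes it by $O(c^{-1/2})$; compare \cite{CH}. Gaussian interpolation then replaces $V_{ij}$ by $\alpha$, at a cost $O(N^{-1}\|(V_{ij}-\alpha)\|_{\rm op})$.

To bound this norm, expand $(\xi_i\cdot\xi_j)^2$ as a sum over $\mu,\mu'$. The terms $\mu=\mu'$, minus $\alpha$, form a matrix whose entries have mean square $o(1)$ as $c\to\infty$. Its Frobenius norm is therefore $o(1)N$. The other terms have operator norm asymptotic to $2N/c$, because the vectors $(\xi_i^\mu\xi_i^{\mu'})_i$, $\mu<\mu'$, become orthogonal as $N\to\infty$.

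We are left with an SK model with Mattis terms. On the restricted set the terms with $\mu>s$ are $O(Np\delta^2)$ and can be dropped. The Gibbs measure is then independent of these patterns, so $m_\mu(\sigma)^2$ has mean $O(1/N)$ and the restriction can be removed. Finally use
\[
|m(\sigma)|^2=\max_m\big(2m\cdot m(\sigma)-|m|^2\big),\qquad 0=\min_r\big(|\sigma|^2/N-r\big)^2,
\]
restrict $(m,r)$ to a fine finite grid, and apply \eqref{parisi}.
\end{proof}

\subsection{Fixed-point equations}

Let $B$ be a Brownian motion and let $dX_t=\gamma(t)\Phi_x(t,X_t)dt+dB_t$, with $X_0=h$. Put $M_t=\Phi_x(t,X_t)$, $C_t=\Phi_{xx}(t,X_t)$, $\Gamma(t)=\E M_t^2$ and $\chi=\E C_0$. It\^o's formula gives
\begin{equation}\label{ito}
dM=C\,dB,\qquad dC=-\gamma C^2dt+\Phi_{xxx}\,dB,\qquad \Gamma'=\E C^2 .
\end{equation}
Since $C_1\le\beta(1-M_1^2)$ and $\gamma\le\beta$, these equations also give $\Phi_{xx}\le\beta$.

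Linearizing \eqref{pde} shows that the first variation of $\PP$ in $\zeta$ is $\frac\beta2\int G\,d(\delta\zeta)$, where $G(q)=\int_q^1(\Gamma(t)-t)dt$. A minimizer $\zeta$ is therefore supported on minima of $G$. As $G'(0)\le0<G'(1)$, we obtain the usual conditions \cite{AC1,JT}
\begin{equation}\label{opt}
\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad(q\in\supp\zeta).
\end{equation}

By \eqref{parisi}, $\min_\zeta\PP+\beta r^2/4$ is convex in $(m,r,b)$. Each minimizer $\zeta$ provides a smooth majorant that touches it. It is thus differentiable, and its gradient can be computed at fixed $\zeta$. At a stationary point of $\Psi$, every minimizer satisfies
\begin{equation}\label{fp}
Am_\mu=\E\,\xi^\mu\Phi_x(0,h),\qquad r=\E\sigma^2 .
\end{equation}
Here $\sigma$ is drawn from the single-neuron measure in \eqref{pde} at $x=X_1$. So $r$ is the activity, $\Gamma\le r$, and $\supp\zeta\subset[0,r]$. From $\E C_1=\beta(r-\Gamma(1))$, \eqref{ito} and \eqref{opt} we get
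\begin{equation}\label{chi}
\E C_t=\beta\int\big(r-\Gamma(\max(q,t))\big)d\zeta(q),\qquad
\chi=\beta\int(r-q)\,d\zeta(q).
\end{equation}

We call $(r,\zeta)$ an \emph{equilibrium pair} if $r$ maximizes $\Psi(0,\cdot)$ and $\zeta$ minimizes $\PP(\cdot,r,0)$. A network that does not retrieve is \emph{paramagnetic} if $\delta_0$ is a minimizer for every maximizing $r$. Otherwise it is a \emph{spin glass}. For $\zeta=\delta_0$ the equations reduce to
\begin{equation}\label{para}
\chi=\beta r=\kappa(b-\chi/2).
\end{equation}

\subsection{Marginality}

Let $h=0$ and let $\zeta$ be a minimizer. Then $0\in\supp\zeta$. Indeed, suppose that $q=\min\supp\zeta>0$. By \eqref{opt}, the odd function $z\mapsto\Phi_x(q,\sqrt q z)$ is nonzero and gives equality in the Gaussian Poincar\'e inequality. It is then linear, although it is bounded. Consequently
\begin{equation}\label{chile}
\chi^2=\Gamma'(0)\le1 .
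\end{equation}

For $Q=\infty$, the function $\Phi_x(t,\cdot)$ is concave on $[0,\infty)$ for every $t$ and $\zeta$. At $t=1$ this is the GHS inequality, which holds for the weight $e^{-a\sigma^2}$ on $[-1,1]$ for every real $a$ \cite{EMN}. The function $Y=\Phi_{xxx}$ vanishes at $x=0$ and solves
\[
Y_t+\tfrac12Y_{xx}+\gamma\Phi_xY_x+3\gamma\Phi_{xx}Y=0 .
\]
The Feynman--Kac formula, stopped at zero, gives $Y\le0$ for $x\ge0$ at all earlier times.

\begin{theorem}\label{marg}
Let $\nu\ne\delta_0$ be any symmetric probability measure on $[-1,1]$, and let $\zeta\ne\delta_0$ minimize $\PP(\cdot,r,0)$. Suppose that $\gamma_0\le3$, or that $\nu$ is uniform on $[-1,1]$. Then $0$ is an accumulation point of $\supp\zeta$, and $\chi=1$.

The condition $\gamma_0\le3$ holds if $T\ge1/3$, and also if $(r,\zeta)$ is an equilibrium pair with $r\ge1/3$.
\end{theorem}

\begin{proof}
Suppose that $0$ is isolated in the support, and let $q>0$ be the next point of the support. On $[0,q)$ we have $\gamma=\gamma_0>0$, so $e^{\gamma_0\Phi}$ solves the backward heat equation. The variable $x=X_q/\sqrt q$ therefore has density proportional to $\exp[\gamma_0\Phi(q,\sqrt qx)-x^2/2]$. Put
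\[
v(x)=\gamma_0\sqrt q\,\Phi_x(q,\sqrt qx),\qquad n=\gamma_0q .
\]
By \eqref{opt}, $\E v^2=n^2$ and $\E v'^2\le n^2$. With $z$ standard Gaussian, differentiate the identity $e^{\gamma_0\Phi(0,x)}=\E e^{\gamma_0\Phi(q,x+\sqrt qz)}$ twice at $x=0$. This gives $\E xv=\E x^2-1=n\chi\le n$. Moreover $\sup v^2\le\gamma_0n$. Lemma \ref{key} in the appendix now says that $\gamma_0>3$ and that $v$ is not concave on $[0,\infty)$. This contradicts the hypothesis.

So there are support points $q_j\downarrow0$, and $\Gamma(q_j)=q_j$ gives $\chi^2=\Gamma'(0)=1$. The last assertion follows from $\gamma_0\le\beta$ and from $\gamma_0r\le\chi\le1$, by \eqref{chi} and \eqref{chile}.
\end{proof}

\section{Thermodynamic and retrieval properties}

\subsection{No retrieval for $\alpha\ge1$}

A symmetric variable $\xi\in[-1,1]$ with variance $\rho\ge1/3$ satisfies
\begin{equation}\label{subg}
\E e^{x\xi}\le1+\rho(\cosh x-1)\le e^{\rho x^2/2}.
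\end{equation}
The second inequality holds term by term, since $(2k-1)!!\ge3^{k-1}$.

\begin{theorem}\label{upper}
Let $\alpha\ge1$. For all $Q$, $b$, $T>0$ and $s$, every stationary point of $\Psi$ has $m=0$. In particular $f_s=f_0$, and $\alpha_c\le1$.
\end{theorem}

\begin{proof}
Suppose that $m\ne0$. Put $V=\E h^2>0$, $q=\min\supp\zeta$ and $Y=X_q=h+B_q$. By \eqref{fp} and \eqref{opt},
\[
\sqrt\alpha\,V=\E\,h\,\Phi_x(q,Y),\qquad \E\,\Phi_x(q,Y)^2=q .
\]
In particular $q>0$. By \eqref{subg}, $\E e^{xh}\le e^{Vx^2/2}$. As in \cite{RZ}, the Gibbs variational principle then bounds $\E(h|Y)^2$ by $2V$ times the relative entropy of the conditional law of $h$ with respect to its law. The mean of this entropy is the mutual information of $h$ and $Y$, which is at most $\frac12\log(1+V/q)<V/2q$. So $\E[\E(h|Y)^2]<V^2/q$. The Cauchy--Schwarz inequality gives $\sqrt\alpha\,V<V$, hence $\alpha<1$.
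\end{proof}

The theorem excludes metastable and mixture solutions as well as the equilibrium retrieval state.

\subsection{Arbitrary $Q$}

\begin{theorem}\label{allQ}
For $2\le Q\le\infty$, one has $\alpha_c(b,T)=1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $b<1/3$ and $0<T<T_*(b)$;
\item[(ii)] $T\ge1/3$ and $\av{\sigma^2}_{b-1/2}>T$;
\item[(iii)] $Q$ is finite, $b\le3/4$ and $0<T\log Q\le0.002$.
\end{enumerate}
\end{theorem}

We first reduce retrieval to a bound on $\gamma_0$.

\begin{lemma}\label{retr}
Let $\alpha<1$.
\begin{enumerate}
\item[(a)] If, for some $r$ maximizing $\Psi(0,\cdot)$, every minimizer has $\chi>\sqrt\alpha$, then the network retrieves.
\item[(b)] Suppose that every equilibrium pair has $\gamma_0\le3$. If $T<1/3$, or if \eqref{Cred} holds, then the network retrieves.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $s=1$. Let $\zeta_m$ be a minimizer at $(m,r)$, and let $\chi_m$ be its value of $\Phi_{xx}(0,0)$. Since $\PP(\zeta_m,r,0)\ge\Psi(0,r)$, Taylor's formula gives
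\[
\Psi(m,r)-\Psi(0,r)\ge\frac{Am^2}{2\alpha}(\chi_m-\sqrt\alpha)-O(m^4).
\]
As $m\to0$, every limit point of $\zeta_m$ is a minimizer at $(0,r)$. The right side is therefore positive for small $m\neq0$.

(b) By Theorem \ref{marg}, $\chi=1$ unless $\zeta=\delta_0$. If $\zeta=\delta_0$ then $\gamma_0=\beta$, so $T\ge1/3$ and \eqref{Cred} holds. Suppose that such a pair has $\chi\le\sqrt\alpha$. Then $r\le\sqrt\alpha\,T$, and $\sqrt\alpha\,T<1$ by \eqref{Cred}. Write $l(x)=\log(x/(1-x))$. As $0\le\sigma^2\le1$, the function
\[
x\longmapsto l\big(\av{\sigma^2}_{b-\beta x/2}\big)-l(x)
\]
has derivative at most $\beta^2/2-1/(x(1-x))$. This is nonpositive for $x\le T$, $x<1$, because $T\ge1/3$. But the function vanishes at $r$ by \eqref{para}, and is positive at $\sqrt\alpha\,T$ by \eqref{Cred}. So $\chi>\sqrt\alpha$ in all cases, and (a) applies.
\end{proof}

To bound $\gamma_0$ we compare the equilibrium state with states of other activities. For an equilibrium pair put
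\[
\varepsilon=\frac\beta{2r}\int(r^2-q^2)\,d\zeta,\qquad F=\Psi(0,r)=\Phi(0,0)-\frac{\varepsilon r}2 .
\]
From $r^2-q^2=2r(r-q)-(r-q)^2$, \eqref{chi} and \eqref{chile} we see that
\begin{equation}\label{big}
\gamma_0>3\quad\Longrightarrow\quad \beta>3,\qquad r<\tfrac13,\qquad
\tfrac32r\le\varepsilon\le\min\big(1-\tfrac32r,\ \tfrac12\beta r\big).
\end{equation}
Let $K(\theta)=\log\int e^{\theta\sigma^2}d\nu$ and $S(\rho)=\inf_\theta[K(\theta)-\theta\rho]\le0$.

\begin{lemma}\label{thermo}
For $Q\ge3$, every equilibrium pair satisfies
\begin{align}
F&\le(\varepsilon-b)r+T\big(S(r)-\varepsilon^2\big),\label{U}\\
\beta F&\ge K\big(\beta(\tfrac12-b)\big)-\tfrac14&&\text{if }b\le\tfrac12,\label{L1}\\
F&\ge0.7627-b-T\log Q&&\text{if }Q<\infty.\label{L2}
\end{align}
\end{lemma}

\begin{proof}
Let $P_\rho(\beta)$ be the limit of $N^{-1}\E\log\int e^{\beta H_N}d\nu^{\otimes N}$, with $|\sigma|^2/N$ restricted to a slowly shrinking neighbourhood of $\rho$. It is convex in $\beta$, and at most $S(\rho)+\beta^2\rho^2/4$ by Jensen's inequality. Panchenko \cite[Theorems 1 and 2]{Pa} proved that
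\[
P_\rho(\beta)=\inf_{b'\in\mathbb R,\ \supp\zeta\subset[0,\rho]}\beta\big[\PP_{b'}(\zeta,\rho,0)+b'\rho\big],\qquad
\beta F=\sup_\rho\,[P_\rho(\beta)-\beta b\rho],
\]
where the subscript $b'$ denotes the gain parameter.

For $\rho=r$ the infimum is attained at $(b,\zeta)$, by convexity in $b'$ and \eqref{fp}. Thus $P_r(\beta)=\beta(F+br)$. Varying $\beta$ with $\beta b$ and $\zeta$ fixed gives a smooth majorant that touches $P_r$. Linearizing \eqref{pde} on $[0,r]$ and using \eqref{chi}, we find
\[
P_r'(\beta)=\int_0^r(\E C_t+\gamma\Gamma)\,dt-\varepsilon r=\varepsilon r .
\]
Hence $P_r(\beta)+(\beta'-\beta)\varepsilon r\le S(r)+\beta'^2r^2/4$ for all $\beta'>0$. The choice $\beta'=2\varepsilon/r$ gives \eqref{U}.

Next let $\theta=\beta(\frac12-b)\ge0$ and $\rho=K'(\theta)\ge1/3$. Let $\nu_\theta\propto e^{\theta\sigma^2}\nu$ be the tilted probability measure, which has variance $\rho$. Gaussian linearization and \eqref{subg} give
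\[
\int e^{\beta'^2(\sigma\cdot\sigma')^2/2N}d\nu_\theta^{\otimes N}(\sigma')\le\E\,e^{\beta'^2\rho z^2|\sigma|^2/2N}.
\]
For $\beta'\rho<1$ this is bounded on the restricted set. The restricted partition function then obeys $\E Z^2\le e^{o(N)}(\E Z)^2$. The Paley--Zygmund inequality and Gaussian concentration give $P_\rho(\beta')=S(\rho)+\beta'^2\rho^2/4$. The tangent at $\beta'=1/\rho$ yields $P_\rho(\beta)\ge S(\rho)+\beta\rho/2-1/4$, and \eqref{L1} follows.

For \eqref{L2}, keep only the best configuration in $\{\pm1\}^N$. It suffices to show that $\lim N^{-1}\E\max_{\{\pm1\}^N}H_N\ge0.7627$. We use a martingale bound of the kind found in \cite{EMS}. Take $Q=2$, $b=0$, $r=1$, and any martingale $U$ in the filtration of $B$ with $|U|\le1$ and $\E U_t^2=t$. The control representation of \cite{AC2} gives
\[
\Phi(0,0)\ge\E\,\Phi\Big(1,B_1+\int_0^1\gamma U\,dt\Big)-\frac12\int_0^1t\gamma\,dt .
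\]
Since $\Phi(1,x)\ge U_1x-T\log2$, it follows that $\PP\ge\E U_1B_1-T\log2$ for every $\zeta$. Let $\tilde B$ be a Brownian motion and $t(\tau)=\frac2\pi\arcsin\tau$. Choose $U_{t(\tau)}=\E(\operatorname{sign}\tilde B_1|\tilde B_\tau)$ and $B_{t(\tau)}=\int_0^\tau\sqrt{t'}\,d\tilde B$. Then
\[
\E U_1B_1=\frac2\pi\int_0^1(1-\tau^2)^{-1/4}d\tau=0.76276\ldots,
\]
and we let $T\to0$.
\end{proof}

\begin{lemma}\label{apriori}
Every equilibrium pair has $\gamma_0\le3$ if $b\le1/3$, and also if
\begin{equation}\label{low}
b+\tfrac16(1-b)^2+T\log Q<0.7627 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\gamma_0>3$. Then $r<1/3$, so $Q\ge3$. By \eqref{big} and \eqref{U},
\[
F\le(1-b)r-\tfrac32r^2\le\tfrac16(1-b)^2 .
\]
Under \eqref{low} this contradicts \eqref{L2}.

Now let $b\le1/3$, and combine \eqref{U} with \eqref{L1}. The resulting inequality persists when $b$ is raised to $1/3$, because $K'\ge1/3>r$ on the positive axis. Put $d=\frac13-r$. Hoeffding's inequality gives $S(r)\le-2d^2$. An even convex function has a mean on ${\cal S}_Q$ at least as large as its mean on $[-1,1]$. So for $\theta\ge0$,
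\[
K(\theta)\ge\frac\theta3+\Delta(\theta),\qquad\Delta(\theta)=\log\int_0^1e^{\theta(x^2-1/3)}dx .
\]
We obtain
\[
\Delta(\beta/6)\le\tfrac14-\tfrac1{18}\beta-2d^2+\beta(\varepsilon-\tfrac13)r-\varepsilon^2 .
\]
The right side increases with $\varepsilon$ up to $\beta r/2$, so we may insert the upper bound in \eqref{big}. If that bound is $1-\frac32r$, the right side equals $(\frac13\beta-\frac32)d-(\frac32\beta+\frac{17}4)d^2$. If it is $\beta r/2$, the right side is convex in $r$, is negative at $r=0$, and meets the previous expression at the other end point $r=2/(\beta+3)$. In both cases
\[
\Delta(\beta/6)\le\frac{(\beta-9/2)_+^2}{54\beta}\le\min\Big(\frac\beta{54},\frac{\beta^2}{1600}\Big).
\]

This is false. For $\beta\ge15$, convexity and $\Delta(5/2)>0.3$ give $\Delta(\beta/6)>\beta/50$. For $\beta\le15$, note that $x^2-1/3$ has variance $4/45$ and a positive third moment. Hence $\Delta(\theta)\ge\log(1+2\theta^2/45)\ge\theta^2/26$ for $\theta\le5/2$, and $\Delta(\beta/6)\ge\beta^2/936$.
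\end{proof}

\begin{proof}[Proof of Theorem \ref{allQ}]
By Theorem \ref{upper} it suffices to prove retrieval for $\alpha<1$ close to $1$. For $b\le1/2$ the average $\av{\sigma^2}_{b-1/2}$ is nonincreasing in $T$. So in case (i), as in case (ii), condition \eqref{C} holds at $\alpha=1$ and hence nearby. In case (iii) the reduced temperature is below $1/3$. The bound $\gamma_0\le3$ follows from Lemma \ref{apriori} in cases (i) and (iii), and from $\gamma_0\le\beta$ in case (ii). Now apply Lemma \ref{retr}(b).
\end{proof}

\subsection{$Q=3$}

For three-state neurons, condition \eqref{C} at $\alpha=1$ reads
\[
b<\frac12+T\log\frac{2(1-T)}T .
\]
The right side is concave in $T$ and exceeds $0.96$ at $T=1/3$. For $b<0.71$ the condition thus holds on $[1/3,T_*(b))$. For the two values used in \cite{BCS}, $T_*(0.5)=2/3$ and $T_*(0.7)\approx0.587$.

\begin{theorem}\label{three}
Let $Q=3$.
\begin{enumerate}
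\item[(i)] If $b<0.71$ and $0<T<T_*(b)$, then $\alpha_c(b,T)=1$.
\item[(ii)] Let $\alpha<1$, and let $0<T\le\sqrt\alpha/20$ or $T\ge\sqrt\alpha/3$. Then, for every $b$, the network either retrieves or is paramagnetic.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\hat\Phi=\Phi+T\log3\ge0$ and $\hat F=F+T\log3$. Since $d\hat\Phi(t,X_t)=\frac12\gamma M^2dt+M\,dB$ and $\gamma\ge\gamma_0$, the process $e^{-\gamma_0\hat\Phi(t,X_t)}$ is a supermartingale. For an equilibrium pair, the probability that $\sigma=0$ is therefore
\[
1-r=\E e^{-\beta\hat\Phi(1,X_1)}\le\E e^{-\gamma_0\hat\Phi(1,X_1)}\le e^{-\gamma_0\hat\Phi(0,0)} .
\]
If $\gamma_0>3$, this gives
\begin{equation}\label{sm}
\hat F\le\frac13\log\frac1{1-r}-\frac{\varepsilon r}2 .
\end{equation}

(i) By \eqref{big}, the right side is at most $-\frac13\log(1-r)-\frac34r^2$. This increases on $[0,1/3]$, up to $\frac13\log\frac32-\frac1{12}<0.052$. For $b\le0.71$, however, \eqref{L2} gives $\hat F\ge0.0527$. So $\gamma_0\le3$. Lemma \ref{retr}(b) gives retrieval for $\alpha<1$ close to $1$.

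(ii) By Theorem \ref{marg} and Lemma \ref{retr}(a), it suffices to show that $\gamma_0\le3$ for every equilibrium pair with $\zeta\ne\delta_0$. This is clear for $T\ge1/3$. Let $T\le1/20$ and suppose that $\gamma_0>3$.

We have $\Gamma(0)=0$, $\Gamma(q)=q$ for some $q>0$, and $\Gamma'\le\beta\E C\le\beta^2r$. Hence $T\le\sqrt r$. The zero configuration gives $\hat F\ge0$, so $\hat F\ge r(0.7627-b)$ by \eqref{L2}. Then \eqref{U} yields
\begin{equation}\label{q3low}
0.7627\le\varepsilon+\frac Tr\big(\hat S(r)-\varepsilon^2\big),\qquad
\hat S(r)=r\log\frac2r-(1-r)\log(1-r).
\end{equation}
Also $\varepsilon\le0.736$: for $r\le0.18$ by \eqref{sm} and $\hat F\ge0$, and for $r\ge0.18$ by \eqref{big}. So the bracket in \eqref{q3low} is positive, and we may raise $T$ to $\min(1/20,\sqrt r)$. We bound the right side of \eqref{q3low} in three ranges.
\begin{itemize}
\item For $r\le0.075$ it is at most $r/4T+T\log(2e/r)<0.6$.
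\item For $0.075\le r\le0.18$ it increases with $\varepsilon$ and, at $\varepsilon=0.736$, with $r$. As $\hat S(0.18)<0.5962$, it is below $0.752$.
\item For $r=0.18+x$ with $x\ge0$, insert $\varepsilon=0.73-1.5x$ and $\hat S\le0.5962+2.21x$. The result is at most $0.73-1.5x+(0.064+4.4x)/3.6<0.75$.
\end{itemize}
Each of these contradicts \eqref{q3low}.
\end{proof}

\subsection{$Q=\infty$}

For graded-response neurons no bound on $\gamma_0$ is needed.

\begin{theorem}\label{infty}
Let $Q=\infty$ and $T>0$. The network retrieves if and only if
\[
\alpha<1\qquad\text{and}\qquad
\frac{\int_{-1}^1\sigma^2e^{-\beta(b-\alpha/2)\sigma^2}d\sigma}{\int_{-1}^1e^{-\beta(b-\alpha/2)\sigma^2}d\sigma}>T .
\]
In particular $\alpha_c(b,T)=1$ for every $b$ and all $0<T<T_*(b)$.
\end{theorem}

\begin{proof}
By Theorem \ref{upper} we may assume $\alpha<1$. Suppose that \eqref{Cred} holds. An equilibrium pair with $\zeta\ne\delta_0$ has $\chi=1$ by Theorem \ref{marg}. Let $\zeta=\delta_0$ and suppose that $\chi\le\sqrt\alpha$. The GHS inequality gives $\av{\sigma^4}_a\le3\av{\sigma^2}_a^2$, that is, $(1/\kappa)'\le2$. By \eqref{para},
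\[
\frac1{\kappa(b-\sqrt\alpha/2)}\ge\frac1\chi+\chi-\sqrt\alpha\ge\frac1{\sqrt\alpha},
\]
contrary to \eqref{Cred}. So Lemma \ref{retr}(a) gives retrieval.

Conversely, take a stationary point with $s=1$ and $m>0$, and put $h_0=m/\sqrt\alpha$. Integrating by parts in \eqref{fp} gives
\begin{equation}\label{conv}
\sqrt\alpha=\frac3{h_0}\E\,\xi\,\Phi_x(0,h_0\xi)=\E\big[\tfrac32(1-\xi^2)\Phi_{xx}(0,h_0\xi)\big]\ge\chi ,
\end{equation}
because both factors in the last expectation are nonincreasing in $|\xi|$.

Let $Y(t,x)$ be the single-neuron magnetization in field $x$ at gain $a(t)=a_1-\frac12\int_t^1\gamma$. By \eqref{chi}, $a(0)=b-\chi/2$. Direct differentiation gives $Y_t+\frac12T\gamma Y_{xx}+\gamma YY_x=0$. For $x\ge0$ we have $Y_{xx}\le0$, and $T\gamma\le1$. So $Y$ is a supersolution of the equation for $\Phi_x$ on the half-line, with the same values at $t=1$ and at $x=0$. Therefore
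\[
\Phi_x(0,x)\le Y(0,x)<\kappa(b-\chi/2)\,x\qquad(x>0).
\]
The last inequality is strict since $Y(0,\cdot)$ is concave, analytic and bounded. With \eqref{conv} we get $\sqrt\alpha<\kappa(b-\chi/2)\le\kappa(b-\sqrt\alpha/2)$, which is \eqref{Cred}.

Finally, $\beta\av{\sigma^2}_a$ is the variance of the weight $e^{-ax^2}$ on $[-\sqrt\beta,\sqrt\beta]$, which increases with $\beta$. So \eqref{C} holds at $\alpha=1$ for all $T<T_*(b)$.
\end{proof}

As $T\to0$, this retrieval region tends to $\max(0,2b-1)<\alpha<1$ in the original units.

\section{Concluding remarks}

In the cases covered by Theorems \ref{allQ}(i), \ref{three}(i) and \ref{infty}, the re-entrance of the upper retrieval boundary is an artefact of replica symmetry. For $b\le1/\pi$ the replica-symmetric capacity $2/\pi$ is independent of $Q$. The exact low-temperature capacity is also independent of $Q$, and equals $1$.

We have not proved the conjecture for all parameters. For $Q=3$, the absence of a spin-glass phase at $\alpha<1$ is open only when $b>0.71\sqrt\alpha$ and $\sqrt\alpha/20<T<\sqrt\alpha/3$. For finite $Q\ge4$ it is open when $b>\sqrt\alpha/3$, $T<\sqrt\alpha/3$ and \eqref{low} fails. By Theorem \ref{marg} and Lemma \ref{retr}(a), any such phase would have activity below $1/3$. All the results concern statics at positive temperature. They do not address basins of attraction, or the comparison of the retrieval state with mixture states for $\alpha<1$.

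\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The notation here is independent of the main text. We write $\phi$ for the standard Gaussian density.

\begin{lemma}\label{key}
Let $v\not\equiv0$ be smooth, odd and nondecreasing, with $v$ and $v'$ bounded. Let $x$ have density $p\propto\phi(x)\exp\int_0^xv$. Put $L=\sup v$, $n=(\E v^2)^{1/2}$ and $y=\E xv$. If
\begin{equation}\label{hyp}
\E v'^2\le n^2\qquad\text{and}\qquad y\le n,
\end{equation}
then $L^2>3n$, and $v$ is not concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
We derive a contradiction in the \emph{bounded case} $L^2\le3n$ and in the \emph{concave case}. Integration by parts gives $\E\varphi'=\E(x-v)\varphi$ for test functions $\varphi$. In particular $\E x^2=1+y$.

\medskip\noindent\emph{Step 1: $n\le0.613$.}
Suppose that $n>0.613$. We show that
\begin{equation}\label{corr}
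0.62\,n^2\le\frac{y^2}{1+y}.
\end{equation}
Together with $y\le n$ this gives $1+n\le1/0.62<1.613$, a contradiction.

In the concave case $|v|$ is a positive mixture of the functions $\varphi=\min(|x|,t)$. Each satisfies
\[
\E|x|\varphi=\E\varphi^2+t\,\E(|x|-t)_+\ge(\E\varphi^2)^{1/2}\,\E|x| .
\]
Minkowski's inequality gives $y\ge n\E|x|$. Let $p_0$ be the centred Gaussian density with variance $1+y$. On $[0,\infty)$ the logarithmic derivative of $p/p_0$ is concave, starts at zero and tends to $-\infty$. So $p>p_0$ exactly for $|x|$ in an interval, with end points $0\le x_1<x_2$. Integrating $(|x|-x_1)(x_2-|x|)$ against $p-p_0$ gives $\E|x|\ge\sqrt{2(1+y)/\pi}$. This proves \eqref{corr}.

In the bounded case let $Z=Z(x)$ be the increasing function of $x$ that is standard Gaussian. Comparison with the Gaussians of mean $\pm L$ shows that $|Z-x|\le L$. By Jensen's inequality and Gaussian integration by parts, $\E Z'\ge1/\E(1/Z')=1/\E xZ$. Also $\E xZ\le\sqrt{1+y}$. Hence
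\begin{equation}\label{transport}
\E vZ=\E xZ-\E Z'\le\frac y{\sqrt{1+y}} .
\end{equation}
Put $\epsilon=\Pr(|Z|>1.27)=0.2040\ldots$ and $c=2\phi(1.27)/\sqrt\epsilon$, so that $c^2=0.621\ldots$. The function $4\phi(t)^2/\Pr(|Z|>t)$ is log-concave for $t\ge0$ and equals $2/\pi$ at zero. It is therefore at least $c^2$ on $[0,1.27]$.

Now $a=|v|/L\le1$ is a nondecreasing function of $|Z|$, with $\E a^2\ge n/3>\epsilon$. Let $a_0$ be its value at $|Z|=1.27$, and put
\[
a_1=\min(a,a_0),\qquad a_2=a-a_1,\qquad X=(\E a_1^2/\epsilon)^{1/2}\ge a_0,\qquad Y=\E a_2/\epsilon .
\]
The functions $a_1$ and $a_2$ are positive mixtures of indicators of $\{|Z|>t\}$, with $t\le1.27$ and $t\ge1.27$ respectively. Use Minkowski's inequality for $a_1$, and the monotonicity of $\E(|Z|\mid|Z|>t)$ for $a_2$. This gives $\E|Z|a\ge c\sqrt\epsilon(X+Y)$. On the other hand $a^2\le a_1^2+(1+a_0)a_2$, so
\[
1\le\E a^2/\epsilon\le X^2+(1+X)Y .
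\]
This forces $X+Y\ge1$, and then the right side is at most $(X+Y)^2$. Thus $\E vZ\ge cn$, and \eqref{transport} gives \eqref{corr}.

\medskip\noindent\emph{Step 2: a reference Gaussian.}
For $u\ge0$ put $z=x/\sqrt{1+u}$, and write the density of $z$ as $g^2\phi$ with $g>0$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\phi)$. Define
\[
w=\frac{2g'}g=\sqrt{1+u}\;v(\sqrt{1+u}\,z)-uz,\qquad f=2g',\qquad W=\|f\|^2=\E w^2,\qquad\eta=\E z^2-1 .
\]
Then $w'\ge-u$. Integration by parts gives $\E zw=\eta$ and $\E w'=\eta-W$, so $W\le u+\eta$ and
\begin{equation}\label{ids}
y=u+(1+u)\eta,\qquad(1+u)n^2=u^2+u(2+u)\eta+W .
\end{equation}
Substitute these in \eqref{hyp}, and drop the term $(1+u)^3\eta^2$ from the second condition. The result is
\begin{equation}\label{TR}
\E w'^2\le(1+3u)W+D,\qquad W\ge D+u^3\eta,\qquad D:=u^3+u^2(3+u)\eta .
\end{equation}

Let $g_k$ and $f_k$ be the coefficients of $g$ and $f$ in the orthonormal Hermite basis. Only even $k$ occur in $g$, and $f_{k-1}=2\sqrt k\,g_k$. At $u=0$ the function $g$ is nonconstant and nondecreasing in $|z|$, so $g_2>0$. For every $u$,
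\[
\eta=(g,(z^2-1)g)\ge2\sqrt2\,g_0g_2-\|g-g_0\|^2\ge2\sqrt2\,g_0g_2-W/8 .
\]
At $u=1$ we have $\eta\le-0.19$ and $W\le1$, so $g_2<0$. We fix $u\in(0,1)$ with $g_2=0$. Then
\[
f_1=0,\qquad\|g-g_0\|^2\le W/16,\qquad\|f'\|^2\ge5W-2f_3^2\ge3W>0 .
\]
Also $\eta=\sum_{k\ge4}\big[2kg_k^2+2\sqrt{(k+1)(k+2)}\,g_kg_{k+2}\big]$. Bounding each cross term in absolute value by $(k+1)g_k^2+(k+2)g_{k+2}^2$ gives
\begin{equation}\label{eta}
-\tfrac1{24}W\le\eta\le\tfrac{25}{24}W .
\end{equation}

We have $u\le0.635$. Otherwise $\eta<0$, and \eqref{ids} and \eqref{eta} would give
\[
0.212>(1+u)n^2-u^2\ge21|\eta|\ge\tfrac{21}2(u-n)>0.23 .
\]
From \eqref{ids}--\eqref{eta} we now obtain
\begin{equation}\label{bounds}
\frac DW\le\min\Big(1.011,\ \frac{u^3}W+\frac{25}{24}u^2(3+u)\Big),\quad
\sqrt W\ge0.96\,u^{3/2},\quad
W\ge0.96\,\frac{(1+u)n^2-u^2}{(1+u)^2}.
\end{equation}

\medskip\noindent\emph{Step 3: the coefficient $f_3$ must be large.}
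We have $f'=(w'+w^2/2)g$ and $3\E w^2w'=\E(z-w)w^3$. Hence
\begin{equation}\label{bochner}
\|f'\|^2=\E w'^2+\tfrac13\E zw^3-\tfrac1{12}\E w^4 .
\end{equation}
If $zw\le3\Lambda$ everywhere, \eqref{TR} and \eqref{bochner} give
\begin{equation}\label{master}
2\ge\frac{2f_3^2}W\ge\Theta:=4-3u-\Lambda-\frac DW .
\end{equation}
Since $f'\ge-ug$ and $f_1=g_2=0$, we also have $\sqrt6f_3=(f',z^2)\ge-ug_0\ge-u$. By \eqref{bounds},
\begin{equation}\label{neg}
f_3\le0\quad\Longrightarrow\quad u\Theta\le\frac{u^3}{3W}\le0.362 .
\end{equation}

\medskip\noindent\emph{Step 4: the concave case.}
Here $w$ is concave on $[0,\infty)$ and $(f,z)=0$. So $w\ge0$ on an interval $[0,z_0]$ and $w\le0$ beyond it. It follows that $\sqrt6f_3=(f,z(z^2-z_0^2))\le0$.

We claim that $zw\le1$. If $z_0\le2.4$, then $w\le u(z_0-z)$ on $[0,z_0]$, and $zw\le uz_0^2/4<1$. Let $z_0>2.4$. As $z\phi(z)$ decreases for $z\ge1$, the relation $(f,z)=0$ gives
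\[
2\big(g(z_0)-g(1)\big)z_0\phi(z_0)\le u\,g(z_0)\int_{z_0}^\infty z(z-z_0)\phi\,dz\le u\,g(z_0)\frac{\phi(z_0)}{z_0}.
\]
Therefore $\int_1^{z_0}w=2\log(g(z_0)/g(1))\le0.7/z_0^2$. By concavity this integral is at least $(z_0-1)^2/(2z_0)$ times the maximum of $w$ on $[0,z_0]$. So $zw\le1.4/(z_0-1)^2<1$.

With $\Lambda=1/3$ we get $\Theta\ge2.655-3u$. Then \eqref{master} forces $u\ge0.218$. On $[0.218,0.635]$ we have $u\Theta>0.43$, contrary to \eqref{neg}.

\medskip\noindent\emph{Step 5: the bounded case.}
For any $\ell\ge\sqrt{3(1+u)n}$ we have
\begin{equation}\label{env}
w(z)\le\ell-uz\qquad(z\ge0).
\end{equation}
So we may take $\Lambda=(1+u)n/4u$. We distinguish four regions. In each, $n\le0.613$ and \eqref{bounds} give the following admissible $\ell$ and lower bounds $\sqrt W\ge\omega$, $\Theta\ge\Theta_0$. In region III we use $D/W\le u+3.6u^2$, and elsewhere $D/W\le1.011$.
\begin{center}\small
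\begin{tabular}{lllll}
\hline
&region&$\ell$&$\omega$&$\Theta_0$\\\hline
I&$u\le0.42$, $n/u\le\frac54$&$0.434+2.6u$&$0.96u^{3/2}$&$2.676-3.313u$\\
II&$u\le0.42$, $\frac54\le n/u\le\frac32$&$0.475+2.85u$&$0.73u$&$2.614-3.375u$\\
III&$u\le0.42$, $n/u\ge\frac32$&$1.385+0.554u$&$u$&$3.846-4u-3.6u^2-0.1533/u$\\
IV&$u\ge0.42$&$1.385+0.554u$&$0.96u^{3/2}$&$2.835-3u-0.1533/u$\\\hline
\end{tabular}
\end{center}

We first dispose of small $u$. We have $\Theta_0>2$ in region I for $u\le0.2$, and in region III for $0.15\le u\le0.25$. In region II with $u\le0.2$, \eqref{bounds} gives $D/W\le0.52$, so $\Theta>2$. These cases contradict \eqref{master}.

In region III with $u\le0.15$, put $R=\|f'\|^2/W\ge3$ and $t=\|zf\|/\sqrt W$. Since $\|zf-f'\|^2=\|f'\|^2+W$,
\[
t\le\sqrt R+\sqrt{R+1}\le3.74+0.54(R-3).
\]
By \eqref{env} and $\ell\ge7.48u$,
\[
\E zw^3/W\le\ell t-ut^2\le3.74\ell-13.98u+0.54\ell(R-3).
\]
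Insert this and \eqref{TR} in \eqref{bochner}. As $0.18\ell<1$, we get
\[
3\le1+4u+3.6u^2+\tfrac13(3.74\ell-13.98u)<2.82,
\]
which is false.

There remain the four intervals of $u$ in the table below. On each of them $\Theta_0$ and $u\Theta_0$ are concave, and the end points show that $\Theta_0>0.68$ and $u\Theta_0>0.38$. So $f_3>0$ by \eqref{neg}.

We test $f$ against $\psi=z(z^2-4)\mathbf 1_{|z|>2}$. The tail moments $I_k=\int_2^\infty z^k\phi$ satisfy $I_k=2^{k-1}\phi(2)+(k-1)I_{k-2}$. They give, to the digits shown,
\begin{gather*}
(|\psi|,1)=0.21596,\qquad(\psi,z)=0.60239,\qquad\|\psi\|^2=2.6941,\\
(\psi^2,|z|)=8.6386,\qquad(\psi^2,z^2)=28.497 .
\end{gather*}
The third Hermite coefficient of $\psi$ is $(\|\psi\|^2+(\psi,z))/\sqrt6>1.3457$. Its part of higher order has norm less than $0.7212$. By \eqref{master},
\[
\frac{(f,\psi)}{\sqrt W}\ge1.3457\sqrt{\Theta/2}-0.7212\sqrt{1-\Theta/2}\ge0.71\,\Theta-0.285 .
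\]
The last inequality holds on $[0.68,2]$: it holds at $0.68$, and the middle expression has derivative at least $0.719$. On the other hand, \eqref{env} gives $(f,\psi)\le(g,|\psi|(\ell-u|z|))$. Split $g$ into $g_0\le1$ and $g-g_0$, whose norm is at most $\sqrt W/4$. We arrive at
\begin{equation}\label{final}
0.71\,\Theta_0-0.285\le\frac{(0.216\ell-0.602u)_+}\omega+\frac14\sqrt{2.695\ell^2-17.277\ell u+28.498u^2}.
\end{equation}
In each region the left side is concave in $u$. The right side is convex: its first term is a product of nonnegative, nonincreasing convex functions, or in region II has the form $c_1/u+c_2$ with $c_1>0$, and its second term is a norm of an affine function. To refute \eqref{final} it therefore suffices to check the end points. Left sides are rounded down and right sides up.
\begin{center}\small
\begin{tabular}{llcccc}
\hline
&&\multicolumn{2}{c}{lower end point}&\multicolumn{2}{c}{upper end point}\\
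&interval of $u$&left side&right side&left side&right side\\\hline
I&$[0.2,\,0.42]$&1.144&1.134&0.627&0.414\\
II&$[0.2,\,0.42]$&1.091&0.894&0.564&0.517\\
III&$[0.25,\,0.42]$&1.140&1.016&0.542&0.376\\
IV&$[0.42,\,0.635]$&0.574&0.516&0.203&0.189\\\hline
\end{tabular}
\end{center}
The left side is larger in every case. This contradicts \eqref{final} and proves the lemma.
\end{proof}

\end{document}
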